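# A Counting Proof of the Complexity Bound for Real-Time Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Koenig and Simmons. In a deterministic, strongly connected state space with $n$ states and $e$ actions, greedy Q-learning with learning rate one, unit action penalties, and consistent initial values reaches a goal state within $O(en)$ steps. The original proof maintains an invariant for the sum of all Q-values and accounts separately for actions that leave the state unchanged. Here both parts are replaced by one observation: with at most two exceptions per action, a step that reads a cost estimate of at least $k$ directly follows a step that reads one of at least $k+1$. The bound $2en$ is immediate. The same count covers discounting, value-iteration with consistent initial values, and bi-directional Q-learning.

## Introduction

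Suppose that an agent has to reach a goal in a state space for which it has no map. It keeps a cost estimate for every action, takes the action that looks cheapest, and corrects that estimate once it sees where the action leads. How many steps can this take?

If the estimates start at zero and only the goal is rewarded, the agent performs a random walk, whose expected length can be exponential [Whitehead, 1991]. Adding a counter-based exploration rule makes the length polynomial [Thrun, 1992]. [Koenig and Simmons, 1993] showed that penalizing every action is enough. Their Theorem 1, the $O(en)$ bound, is the subject of this paper.

Their proof uses a potential function. One inequality relates the elapsed time, the sum of all Q-values, the value of the current state, and the number of steps that did not change the state. A second inequality bounds that number. The details are deferred to [Koenig and Simmons, 1992], and the results are extended in [Koenig and Simmons, 1996].¹ Charging moves to the total change of the values also underlies the analyses of [Ishida and Korf, 1991] and [Bulitko and Lee, 2006]; see [Bulitko and Bulitko, 2009] for an overview of such bounds. All proofs of the theorem that I know are of this kind.

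The proof below shares with them the standard fact that the values are monotone and bounded (Lemma 1, proved here again). The rest is a count of steps (Lemma 2). It needs no potential function, never computes how much a value changes, and has no case distinction. Arguing level by level about monotone distance labels is familiar from network flow algorithms [Goldberg and Tarjan, 1988], but I know of no earlier appearance of Lemma 2.

The notation follows Koenig and Simmons. There is a finite set $S$ of $n\ge2$ states and a non-empty set $G\subseteq S$ of goals. State $s$ has a finite set $A(s)$ of actions, and $e=\sum_s|A(s)|$. Executing $a$ in $s$ always leads to $\mathit{succ}(s,a)$. This may be $s$ itself, and several actions may have the same successor. The agent observes its state and recognizes goals. Throughout, the state space is strongly connected, so $e\ge n$. The distance from $s$ to the nearest goal is $gd(s)$, and $d:=\max_s gd(s)\le n-1$.

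The main result is the bound $2e(d+1)\le 2en$ for undiscounted greedy Q-learning with unit action penalties. It holds for every such state space, every start state, all consistent real initial values, and every way of breaking ties. Its proof consists of Lemmas 1 and 2 and one sum. The later sections apply the same count to the companion worst-case bounds of Koenig and Simmons.

¹ *The comparison in this paper is with the argument as laid out in the 1993 paper. I have not examined the full texts of the 1992 report and the 1996 article.*

## Reinforcement Learning

Executing $a$ in $s$ earns a reward $r(s,a)$, and future rewards are discounted by a factor $\gamma\in(0,1]$. The undiscounted case is $\gamma=1$.

### Q-Learning

Q-learning [Watkins, 1989] stores a number $Q(s,a)$ for each action. Write $U(s)=\max_a Q(s,a)$. As in Koenig and Simmons's theorem, the learning rate is one and action selection is greedy. In a non-goal state $s$, the agent executes an action $a$ of largest Q-value and assigns $Q(s,a):=r(s,a)+\gamma U(\mathit{succ}(s,a))$. In a goal state it stops.

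### Value-Iteration

Real-time value-iteration stores only the numbers $U(s)$, but may inspect the successors of the current state. It executes an action that maximizes $r(s,a)+\gamma U(\mathit{succ}(s,a))$ and assigns the maximum to $U(s)$. With unit penalties and no discounting, this is LRTA* with look-ahead one [Korf, 1990].

## Task Representation

The **action-penalty representation** has $r(s,a)=-1$ everywhere. The **goal-reward representation** pays 1 for entering a goal and 0 otherwise. Unless stated otherwise, the first is used, with $\gamma=1$.

It is convenient to change signs and work with the costs $q=-Q$ and $u=-U$. Thus $u(s)=\min_a q(s,a)$ at all times, and Q-learning takes the form of Figure 1.

> While the current state $s$ is not a goal:
> 1. Choose any $a\in A(s)$ with $q(s,a)=u(s)$.
> 2. Execute $a$, arriving in $s'=\mathit{succ}(s,a)$.
> 3. Read $u(s')$, then assign $q(s,a):=1+u(s')$.
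>
> *Figure 1: Q-learning in terms of costs. One pass through lines 1–3 is a step.*

## Complexity of Reaching a Goal State

### Using Action Penalties

**Definition 1** The values are **consistent** if $q(s,a)=0$ for all actions of goal states, and all other actions satisfy

$$0\le q(s,a)\le 1+u(\mathit{succ}(s,a)).\tag{1}$$

The algorithm of Figure 1 is **admissible** if its initial values are consistent.

These are Koenig and Simmons's definitions with the signs changed. For example, the all-zero values are consistent.

**Definition 2** The **height** of a step is the number $u(s')$ that it reads in line 3.

**Lemma 1** *During admissible Q-learning, no $q$-value or $u$-value ever decreases, and $0\le u(s)\le gd(s)$ for every state $s$.*

**Proof.** If the values are consistent, an update lifts one $q$-value to its upper bound in (1). This lowers none of the upper bounds, so the values remain consistent. By (1), $u(s)\le1+u(s')$ for every successor $s'$ of a non-goal state $s$. Apply this along a shortest path to a goal, where $u=0$. ∎

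Fix the first $T$ steps of a run, which is not assumed to terminate. Let $N_k$ be the number of these steps that have height at least $k$.

**Lemma 2** *For admissible Q-learning and every $k$,*

$$N_k\le N_{k+1}+2e.$$

**Proof.** Fix a state $s$ and an action $a\in A(s)$, and list in order the executions of $a$ in $s$ that have height at least $k$. Recall that values never decrease.

- After the first one, $q(s,a)\ge k+1$.
- When the second one is chosen, $u(s)=q(s,a)$. Hence $u(s)\ge k+1$ from that moment on.
- Each further one directly follows a step that arrives in $s$. That step reads $u(s)$ after the moment just named, so its height is at least $k+1$.

Thus all but at most $2e$ of the steps counted by $N_k$ directly follow a step counted by $N_{k+1}$. Different steps have different predecessors. ∎

**Theorem 1** *Admissible Q-learning with action penalties stops in a goal state after at most $2e(d+1)\le2en$ steps.*

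**Proof.** By Lemma 1, all heights lie between $0$ and $d$, so $N_0=T$ and $N_{d+1}=0$. Adding Lemma 2 over $k=0,\dots,d$ gives $T\le2e(d+1)$. The run therefore ends within this many steps, and it can end only in a goal state. ∎

If no state has two actions with the same successor, then $e\le n^2$ and the bound is $2n^3$. If $e\le bn$ for a constant $b$, as in gridworlds, it is $2bn^2$.

Koenig and Simmons also showed that $(n^3-n)/6$ steps can be needed. Here is a verification, using a construction that I recall from their work. Take states $1,\dots,n$, with start $1$ and goal $n$. Give each state $i<n$ an action up to $i+1$, and each state $i$ an action down to every $j<i$. Start from zero values and break ties in favor of going down.

Untried actions have cost $0$ and tried actions have cost at least $1$. Hence the agent tries every downward action of a state before it first goes up from that state. A step from $i$ down to $j$ has to be made up by $i-j$ additional steps upward. The run thus has length at least

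$$(n-1)+\sum_{1\le j<i\le n-1}(1+i-j)=\binom n2+\binom n3=\frac{n^3-n}{6}.$$

Since $e=\Theta(n^2)$ here, Theorem 1 is tight up to a constant factor on this family.

### Using Discounting or Different Initial Q-values

The bound $2e(d+1)$ also holds in the following three variants from [Koenig and Simmons, 1993].

**Discounted action penalties.** Replace $1+u$ by $1+\gamma u$, both in line 3 and in (1). Define $\theta_0=0$ and $\theta_{k+1}=1+\gamma\theta_k$, a strictly increasing sequence. The proof of Lemma 1 now gives monotonicity and $0\le u(s)\le\theta_{gd(s)}$. Let $N_k$ count the steps of height at least $\theta_k$. The proofs of Lemma 2 and Theorem 1 then apply with each threshold $k$ replaced by $\theta_k$.

**Goal rewards with initial Q-values one.** Let $\gamma<1$, and put $q=(1-Q)/(1-\gamma)$ in non-goal states. These costs start at zero, and maximizing $Q$ means minimizing $q$. Until the step that enters a goal, the update $Q(s,a):=\gamma U(s')$ is the same as $q(s,a):=1+\gamma u(s')$. The previous paragraph applies.

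**Underestimates that need not be consistent.** Replace line 3 by $q(s,a):=\max\{q(s,a),1+u(s')\}$, and replace (1) by $0\le q(s,a)\le1+gd(\mathit{succ}(s,a))$. Together with the zero values in goal states, these inequalities imply $u(s)\le gd(s)$, so updates preserve them. No value decreases, and a step of height at least $k$ still leaves $q(s,a)\ge k+1$. Lemma 2 and Theorem 1 follow as before.

### Using Value-Iteration

In terms of costs, value-iteration moves to a successor $s'$ of least $u$-value and assigns $u(s):=1+u(s')$. Call its values consistent if $u=0$ on $G$, and $0\le u(s)\le1+u(s')$ for all successors $s'$ of non-goal states $s$.

**Theorem 2** *Undiscounted value-iteration with action penalties and consistent initial values reaches a goal state after at most $2n(d+1)\le2n^2$ steps.*

**Proof.** An update lifts $u(s)$ to the least of its upper bounds. As in Lemma 1, the values therefore never decrease and stay between $0$ and $d$. List the steps of height at least $k$ that start in a fixed state $s$. After the first, $u(s)\ge k+1$. From the third on, each directly follows a step that reads $u(s)$ after this has happened. Hence $N_k\le N_{k+1}+2n$. Add over $k=0,\dots,d$. ∎

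## Determining Optimal Policies

Koenig and Simmons's bi-directional Q-learning algorithm finds shortest paths to $G$ from all states. It keeps two zero-initialized tables $q_f$ and $q_b$, with minima $u_f$ and $u_b$. Actions can be marked, and initially none is. A state $s$ is **done** if it has a marked action $a$ with $q_f(s,a)=u_f(s)$. Figure 2 restates the algorithm, reading the two assignments of the original forward step as simultaneous.

> Repeat the following, where $s$ is the current state. If $s$ is a goal, first mark all its actions. Then take one step:
> - *Forward, if $s$ is not done.* Execute an action $a$ of least $q_f$-value, arriving in $s'$. If $s'$ is done, mark $(s,a)$. Assign $q_f(s,a):=1+u_f(s')$.
> - *Backward, if $s$ is done.* Execute an action $a$ of least $q_b$-value, arriving in $s'$. Assign $q_b(s,a):=1+u_b(s')$. Stop if $u_b(s)\ge n$.
>
> *Figure 2: Bi-directional Q-learning in terms of costs.*

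**Theorem 3** *Bi-directional Q-learning stops after at most $9en$ steps. All states are then done, and in each non-goal state every marked action of least $q_f$-value begins a shortest path to a goal.*

**Proof.** No forward step starts in a goal, so the proof of Lemma 1 applies to $q_f$. It also shows that $q_b$ never decreases and that $u_b(s)\le1+u_b(s')$ for every state $s$ and successor $s'$. Forward steps never use marked actions or start in done states. Thus the $q_f$-value of a marked action stays fixed after the step that marks it, and done states stay done.

By induction over time, done states have $u_f(s)=gd(s)$, and marked actions of non-goal states have $q_f(s,a)=1+gd(\mathit{succ}(s,a))$. Indeed, such an action is marked only when its successor is done, which gives the second equation. The first is clear for goals. For a done non-goal state $s$ with a marked action $a$ of least value,

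$$gd(s)\ge u_f(s)=1+gd(\mathit{succ}(s,a))\ge gd(s).$$

This gives the first equation and shows that $a$ begins a shortest path.

If some state $z$ is not done, no backward step has started there, so $u_b(z)=0$. Following shortest paths to $z$ gives $u_b\le n-1$ everywhere. The algorithm therefore cannot stop until all states are done.

It remains to count the steps of any finite initial part of the run. Call a maximal block of steps in one direction a *phase*. When a backward step follows a forward step, either the action of the forward step has just been marked or its successor has just become done. This happens at most $e+n$ times, so there are at most $2(e+n)+2$ phases.

Measure the height of each step in the table that it uses. All heights lie in $[0,n)$, by Lemma 1 for forward steps and by the stopping rule for backward steps. Apply the proof of Lemma 2 to each direction separately. The predecessor of a step has the same direction unless the step begins a phase. Hence $N_k\le N_{k+1}+2e+p$, where $p$ is the number of phases in that direction. Adding over $k=0,\dots,n-1$ and both directions gives at most $n(4e+2(e+n)+2)\le9en$ steps. ∎

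## Extensions

Lemma 2 of [Koenig and Simmons, 1993] refines the $O(en)$ bound by showing how good initial values shorten the run. This refinement is not needed above, but the count recovers it when the threshold ranges over the reals. A superscript $0$ denotes initial values, and $s^0$ is the start state.

**Theorem 4** *The number of steps of admissible Q-learning with action penalties is at most*

$$u^0(s^0)+2\sum_{s\notin G}\ \sum_{a\in A(s)}\bigl(1+gd(\mathit{succ}(s,a))-q^0(s,a)\bigr).$$

**Proof.** For real $x>0$, say that a step *crosses* $x$ if it lifts a $q$-value from below $x$ to at least $x$. Let $C(x)$ be the number of such steps.

A step of height at least $x-1$ that does not cross $x$ starts in a state $s$ with $u(s)\ge x$. If it is the first step, then $x\le u^0(s^0)$. Otherwise its predecessor either read $u(s)\ge x$ or crossed $x$. Therefore

$$N_{x-1}-N_x\le2C(x)+\mathbf 1[x\le u^0(s^0)].$$

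Integrate over $x>0$. A step of height $h\ge0$ contributes to the left side exactly when $h<x\le h+1$, so that side integrates to $T$. The integral of $C$ is the total increase of the $q$-values, which is at most the double sum by (1) and Lemma 1. ∎

## Conclusion

The $O(en)$ bound for admissible Q-learning in deterministic state spaces follows from two facts. No step has height $n$ or more, and lowering the threshold by one admits at most $2e$ additional steps. The second fact uses only that the agent is greedy, that its values never decrease, and that reading a value at one level writes a value at the next. For this reason, actions that leave the state unchanged need no separate treatment, and discounting merely renames the levels.
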